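# Exponentially many reversals of mixing times in evolutionary coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stronger selection is known to slow down equilibration in a two-strategy coordination game with mutation. We determine how far this rule extends. For an imitation process with $k$ strategies, a fixed mutation rate and population size $N\to\infty$, we count reversals: changes of the worst-case mixing time between $O(N\ln N)$ and exponential growth in $N$ as the intensity of selection increases. Two strategies allow at most one reversal, but three occur in an explicit three-strategy coordination game. For $k\ge 8$ and sufficiently small mutation rates, an open set of coordination games with symmetric payoff matrices has at least $2^{k-7}$ reversals. The base $2$ is optimal, since a generic symmetric payoff matrix has at most $k2^k$. With enough strategies and a sufficiently small mutation rate, fast and slow mixing can be prescribed on any two disjoint compact sets of admissible positive intensities.

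---

If a population equilibrates slowly, must it still do so when selection becomes stronger? Black, Traulsen and Galla [1] studied the mixing time [2] of evolutionary $2\times2$ games with mutation. Using simulations and the WKB approximation, they found that it falls with the intensity of selection in a coexistence game and rises in a coordination game. The second trend has an explanation that seems independent of the number of strategies. Selection holds the population near a convention, mutation pulls it away, and so stronger selection should make conventions harder to leave.

Later work has related mixing to the deterministic dynamics. For Wright–Fisher-type chains, and under regularity assumptions, one stable fixed point gives rapid mixing and several give exponentially slow mixing [3]. Convergence near a stable fixed point of a density-dependent jump process is understood in detail [4]. Bifurcations and switching times have been analyzed for two strategies [5], including nonlinear fitness and asymmetric mutation [6]. Non-monotonic behaviour is known in related problems. The ranking of strategies by abundance can change with the intensity of selection [7], and a disordered Curie–Weiss model can have a re-entrant metastable crossover [8]. To our knowledge, the number of changes between fast and slow mixing in a matrix game has not been determined.

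Here we show that the rule of Ref. [1], read as a statement about fast and slow mixing, holds for two strategies and fails for three. For generic symmetric payoff matrices, the largest number of changes grows like $2^k$, up to a factor of order $k$. The examples contain a chain of rare strategies in which each member doubles the number of oscillations of the previous one. Five further strategies turn each oscillation into the creation and destruction of a metastable state.

We consider $N$ individuals, of whom $n_i=Nx_i$ play strategy $i\in\{1,\dots,k\}$. The payoff matrix $A=(a_{ij})$ has entries in $[0,1]$, and the payoff of strategy $i$ is $\Pi_i=(\sum_l a_{il}n_l-a_{ii})/(N-1)$. An individual of type $j$ is replaced by one of type $i\ne j$ at rate

$$
T_{ij}=\frac{1-\mu}{2}\,[1+\beta(\Pi_i-\Pi_j)]\,x_ix_j+\frac{\mu}{k}\,x_j(1-x_i). \tag{1}
$$

For $k=2$ these are the rates of Ref. [1]. The intensity of selection $\beta\in(0,1]$ and the mutation rate $\mu\in(0,1)$ do not depend on $N$. The mixing time $t_{\rm mix}$ is the first time at which the total variation distance from stationarity is at most $1/4$ for every initial state.

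Mixing is *fast* if $t_{\rm mix}=O(N\ln N)$. It is *slow* if $t_{\rm mix}\ge e^{cN}$ for some $c>0$ and all large $N$. The *number of reversals* $R(A,\mu)$ is the supremum of all $m$ for which mixing is alternately fast and slow, in either order, at some intensities $\beta_0<\dots<\beta_m$.

A *partnership game* has $a_{ij}=a_{ji}$. By a *coordination game* we mean a partnership game in which every diagonal entry exceeds every off-diagonal entry. In particular, all its pure strategies are strict Nash equilibria. Our main results are the following.

**Theorem 1.** *(a) For every $k\ge8$ there are $\mu_0>0$ and a nonempty set of $k$-strategy coordination games, open among symmetric matrices, on which*
$$R(A,\mu)\ge 2^{k-7}\qquad\text{for all }\mu<\mu_0 .$$
*(b) For every $k\ge2$, all $k$-strategy partnership games outside a proper algebraic subset satisfy*
$$R(A,\mu)\le k2^k\qquad\text{for all }\mu\in(0,1).$$
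*For each such game and each $\mu$, mixing is either fast or slow at all but at most $k2^{k-1}$ values of $\beta$.*

**Theorem 2.** *Let $\mathcal F$ and $\mathcal S$ be disjoint compact subsets of $(0,1]$. There are $k$ and $\mu_0>0$ such that, for each $\mu<\mu_0$, some $k$-strategy coordination game mixes fast at every $\beta\in\mathcal F$ and slowly at every $\beta\in\mathcal S$.*

We begin with the limit $N\to\infty$. When time is measured in generations, that is, in units of $N$, the drift of the process is the replicator-mutator field

$$
b_i(x)=\frac{\mu}{k}\Big\{s\,x_i\big[(Ax)_i-x\cdot Ax\big]+1-kx_i\Big\},\qquad s=\frac{k\beta(1-\mu)}{\mu}.
$$

For a partnership game this is a gradient system [9]:

$$
b=\frac{\mu}{k}\,Q\,\nabla V,\qquad Q=\operatorname{diag}(x)-xx^{T},\qquad V(x)=\frac s2\,x\cdot Ax+\sum_i\ln x_i. \tag{2}
$$

In the interior of the simplex, $Q$ is positive definite on the tangent space. Critical points and Hessians of $V$ always refer to its restriction to the simplex. We use $V$ for arbitrary real symmetric $A$. It depends only on the product $sA$, and adding a constant to all payoffs changes it by a constant.

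Critical points satisfy

$$
\frac1{x_i}=k+s\,x\cdot Ax-s(Ax)_i, \tag{3}
$$

so they stay away from the boundary when $sA$ is bounded. We call a critical point a *peak* if its Hessian is negative semidefinite, and a *strict peak* if it is negative definite. The potential is *monostable* if it has exactly one peak and this peak is strict. It is *bistable* if it has at least two strict peaks.

Under $C^2$ convergence, a limit of peaks is a peak. A strict peak survives $C^2$-small perturbations as the only critical point in a fixed neighbourhood. Hence monostability and bistability are open conditions on $sA$.

The next criterion is the counterpart for Eq. (1) of the results in Ref. [3]. We include a proof because our process is different and may have degenerate saddles. The coupling is of the kind used in Ref. [4], and logarithmic escape times from saddles go back to Ref. [10].

**Lemma 1.** *If $V$ is bistable, mixing is slow. If $V$ is monostable and has finitely many critical points, mixing is fast.*

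*Proof.* We measure time in generations and write $c,C$ for positive constants independent of $N$. With $e_{ij}=e_i-e_j$, the generator is
$$\mathcal Lf(x)=N\sum_{i\ne j}T_{ij}(x)\,[f(x+e_{ij}/N)-f(x)].$$
The rates are polynomials in $x$ whose coefficients converge at rate $1/N$. Thus $b_N=\sum T_{ij}e_{ij}$ equals $b+O(1/N)$ in $C^1$, and $\mathcal Lf=b\cdot\nabla f+O(1/N)$ for fixed smooth $f$. On compact subsets of the interior, all $T_{ij}$ are bounded away from zero. By Eq. (2), the linearization of $b$ at a critical point is diagonalizable, with real eigenvalues of the same signs as those of the Hessian.

Let $\bar x$ be a strict peak. Choose the Euclidean norm in which an eigenbasis is orthonormal, and let $\mathcal B_r$ be the ball of radius $r$ around $\bar x$. For small $r$ and large $N$,

$$
\langle x-x',\,b_N(x)-b_N(x')\rangle\le-c|x-x'|^2\qquad(x,x'\in\mathcal B_{2r}). \tag{4}
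$$

Put $f=\exp(\theta N|x-\bar x|^2)$. On $\mathcal B_{2r}$ we have
$$\mathcal Lf\le f\,\big[(-c\theta+C\theta^2)N|x-\bar x|^2+C\big].$$
For a small fixed $\theta>0$ the right-hand side is bounded above by a constant. Optional stopping gives, for any start in $\mathcal B_r$,

$$
\mathbb P(\text{leave }\mathcal B_{2r}\text{ by time }t)\le\big(e^{\theta Nr^2}+Ct\big)\,e^{-4\theta Nr^2}. \tag{5}
$$

With probability $1-o(1)$, processes started near two different strict peaks therefore stay in disjoint balls for an exponential time. This proves the first assertion.

Now let $\bar x$ be the only peak. We show that $\mathcal B_{r/2}$ is reached from every state in mean time $O(\ln N)$.

To deal with the boundary, replace $\ln$ in $V$ by a smooth function $\operatorname{Ln}$ on $[0,1]$ that equals $\ln$ on $[\eta,1]$ and satisfies $1/\eta\le\operatorname{Ln}'(t)\le1/t$ on $(0,\eta]$. Call the result $\widetilde V$. Since $b_i\ge\mu/k-Cx_i$, we have $b\cdot\nabla\widetilde V\ge\mu/(k\eta)-C$ whenever some $x_i\le\eta$, with $C$ independent of $\eta$. For small $\eta$, the function $b\cdot\nabla\widetilde V$ is therefore nonnegative on the closed simplex and vanishes only at the critical points of $V$.

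Every critical point other than $\bar x$ has a positive eigenvalue. The centre-stable manifold theorem [11] provides a locally invariant $C^3$ manifold through it, tangent to the eigenspaces with nonpositive eigenvalues. Write this manifold as a graph over those eigenspaces, and let $u(x)$ be the displacement from the graph in the unstable eigencoordinates. Invariance means that $Du\,b$ vanishes where $u=0$. Hence $Du\,b=(\Lambda+o(1))u$ near the critical point, where $\Lambda$ is diagonal and positive.

Set $G=|u|^2+K/N$, with $K\ge1$, and $g=\ln G$. Derivatives of $g$ of order $j\le3$ are $O(G^{-j/2})$, and one jump changes $G^{1/2}\ge N^{-1/2}$ by $O(1/N)$. In a direction $e$,
$$\partial_e^2g=\frac{2|\partial_eu|^2}{G}-\frac{4(u\cdot\partial_eu)^2}{G^2}+O(G^{-1/2}).$$
The vectors $e_{ij}$ span the tangent space, and $NG\ge K$. Taylor's formula therefore gives, near the critical point,

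$$
\mathcal Lg\ge\frac{c|u|^2+c/N-C|u|^2/K}{G}-O(N^{-1/2}),
$$

with $c,C$ independent of $K$. For a large fixed $K$ this is bounded below by a positive constant.

For each critical point other than $\bar x$, take a smooth cutoff $0\le\chi\le1$ that equals one near it. Choose the supports disjoint and small enough for the last bound to apply. Define
$$\Phi=K'(\ln N)\,\widetilde V+\sum\chi g .$$
We have $\mathcal L(\chi g)=\chi\mathcal Lg+g\mathcal L\chi+O(N^{-1/2})$. In fixed neighbourhoods of these critical points $\mathcal L\chi=0$, so $\mathcal L\Phi\ge c$ there. Outside these neighbourhoods and $\mathcal B_{r/2}$, we have $\mathcal L\widetilde V\ge c$ and $\mathcal L(\chi g)\ge-C\ln N$. A large $K'$ thus makes $\mathcal L\Phi\ge c$ everywhere outside $\mathcal B_{r/2}$. Since $\Phi=O(\ln N)$, Dynkin's formula gives the claimed hitting time.

Finally, run two independent copies from arbitrary states. By Markov's inequality and Eq. (5) with $r/2$ in place of $r$, both lie in $\mathcal B_r$ at time $C\ln N$ with probability at least $1/2$. From then on, let them make each type of jump together at the smaller of their two rates, and separately at the excess rate. Their difference $D=n-n'$ changes at total rate at most $C|D|$. While both are in $\mathcal B_{2r}$, Eq. (4) bounds the drift of $|D|^2$ by $-c|D|^2+C$.

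After a further time $C\ln N$, with probability at least $1/2$, both copies are in $\mathcal B_{2r}$ and $|D|\le C$. Now run them independently. A bounded number of specified jumps makes them equal. All jump rates are of order $N$, so this happens within unit time with probability bounded away from zero. A bounded number of repetitions of the whole procedure couples the copies with probability at least $3/4$. This takes $O(\ln N)$ generations. ∎

We first apply the criterion to two strategies. Every $2\times2$ game has the drift of a partnership game, and Lemma 1 uses symmetry only through Eq. (2). Writing $x$ for the frequency of the first strategy, we have
$$V'(x)=s\,\Delta\Pi(x)-\psi(x),\qquad \psi(x)=\frac1{1-x}-\frac1x,$$
where $\Delta\Pi$ is affine. The polynomial $x(1-x)V'$ has degree at most three and opposite signs at $0$ and $1$. So either $V'$ has one simple zero and mixing is fast, or it has zeros $x_-\le x_\circ\le x_+$, counted with multiplicity.

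In the second case, since $\psi''$ vanishes only at $1/2$, Rolle's theorem gives either $x_-<1/2<x_+$ or a triple zero at $1/2$. Any increase of $s$ then gives $V'(x_-)<0<V'(x_+)$, or respectively $V'(1/2)=0<V''(1/2)$. Either way there are three simple zeros and $V$ is bistable. Slow mixing is never followed by fast mixing, so *$R\le1$ for every $2\times2$ game*.

Next, consider the coordination game

$$
A=\frac1{100}\begin{pmatrix}67&0&0\\0&34&32\\0&32&34\end{pmatrix},\qquad \mu=\frac1{10},\qquad s=27\beta. \tag{6}
$$

A critical point satisfies $(x_2-x_3)(0.02\,s\,x_2x_3-1)=0$, and hence $x_2=x_3$. The direction $(0,1,-1)$ decouples in the Hessian, with second derivative $0.04s-2/x_2^2<0$. Along the line $x_2=x_3=(1-x)/2$,
$$x(1-x)\,\frac{dV}{dx}=s\,x(1-x)(x-0.33)+1-3x .$$
All real zeros of this cubic lie in $(0,1)$. Its discriminant is exactly
$$s\,\big(0.04888521\,s^3-1.928326\,s^2+25.1001\,s-108\big),$$
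which has the signs $-,+,-,+$ at $s=11,\ 11.8,\ 14,\ 16$. By Lemma 1, *mixing in the game (6) is fast, then slow, then fast, then slow again*. The changes occur at $\beta\approx0.435$, $0.441$ and $0.585$.

For general $k$, reversals require degenerate critical points, and these can be counted.

**Lemma 2.** *For symmetric $A$ outside a proper algebraic subset, there are at most $k2^{k-1}$ pairs $(s,x)$ with $s>0$ and $x$ a degenerate critical point of $V$. For such $A$ there are finitely many critical points at every $s>0$.*

*Proof.* Put $v=\sqrt s\,x$, which determines both $s$ and $x$. With a Lagrange multiplier $\kappa$, the critical point equations are
$$F_i(v,\kappa)=v_i[(Av)_i-\kappa]+1=0,\qquad i=1,\dots,k.$$
Degeneracy means that the matrix $A-\operatorname{diag}(v_i^{-2})$, bordered by a row and a column of ones, is singular. Multiplying its $i$th row by $v_i$ and using $F=0$, we can write this condition as
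$$E(v,\kappa)=\det\begin{pmatrix}\partial F/\partial v&v\\ \mathbf 1^T&0\end{pmatrix}=0 .$$
The polynomial $E$ is homogeneous of degree $k$ in $(v,\kappa)$.

Let $d=k(k+1)/2$. Over $\mathbb C$, the equations $F=0$ force $v_i\ne0$ and determine the diagonal of $A$ from $v$, $\kappa$ and the other entries. They therefore define an irreducible variety of dimension $d+1$ in the variables $(A,v,\kappa)$. On this variety $E$ is not identically zero, as the point $A=0$, $v=\mathbf 1$, $\kappa=1$ shows. So $\{F=E=0\}$ has dimension at most $d$, and its fibre over $A$ is finite for all $A$ outside a proper algebraic subset.

By Bézout's theorem such a fibre has at most $k2^k$ points. It is invariant under $(v,\kappa)\mapsto(-v,-\kappa)$, so at most half of them have $v>0$. At fixed $s$, the nondegenerate critical points are isolated solutions of $F=0$, $\sum v_i=\sqrt s$, and number at most $2^k$. ∎

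*Proof of Theorem 1(b).* Remove the at most $k2^{k-1}$ exceptional values of $s$. On each remaining interval all critical points are nondegenerate, so the number of peaks is constant. It is at least one, because $V$ attains its maximum. By Lemma 1, mixing is fast throughout the interval or slow throughout it. An alternating sequence contains at most one point of each interval, and possibly the exceptional points. It thus has at most $k2^k+1$ terms. ∎

We now turn to the construction. The critical points of $V$ trace out the central curve of a quadratic program with a logarithmic barrier. In linear programming such curves can wind exponentially often [12]. Here we must also keep every pure strategy a strict equilibrium, control all peaks in the simplex, and use only one strategy per doubling.

A *network* of size $n$ consists of a symmetric $n\times n$ matrix $B$, with nonnegative entries and zero diagonal, and a vector $q$ with positive entries. For $\sigma>0$ its potential on the positive orthant is
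$$W_0(v)=\sum_i\ln v_i-\tfrac12\,v\cdot Bv-\sigma\,q\cdot v .$$
In the coordinates $\ln v_i$, this function has a negative definite Hessian and tends to $-\infty$ at infinity. It therefore has a unique critical point $v(\sigma)$, which is a strict peak and solves

$$
1/v_i=(Bv)_i+\sigma q_i. \tag{7}
$$

A *signal* of size $n$ is a function $h(\sigma)=h_0+\sum_ih_iv_i(\sigma)$ with real coefficients. The parameter $\sigma$ will be $\sqrt s$.

Two tasks remain: to find a signal with many sign changes, and to let its sign decide whether a game is bistable. The first uses the fact that $v+1/v$ is stationary at $v=1$. A variable near this value can pass on the square of its input without any linear term.

**Lemma 3.** *For every $n\ge1$ there is a signal of size $n+2$ that is alternately positive and negative at $2^n+1$ increasing values of $\sigma$.*

*Proof.* Call the variables $v_1,\dots,v_n,p,p'$. Take $\rho_1,\dots,\rho_{n-1}\in(0,1)$, to be chosen below, and $\rho_n=1/4$. Define
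$$B_{ij}=\rho_i\cdots\rho_{j-1}\quad(i<j\le n),\qquad B_{ip}=B_{ip'}=\rho_i\cdots\rho_n,\qquad B_{pp'}=\tfrac58,$$
$$q_1=1,\qquad q_i=\rho_1\cdots\rho_{i-1},\qquad q_p=q_{p'}=\rho_1\cdots\rho_n .$$
By uniqueness, it suffices to construct a positive solution of Eq. (7) with $p=p'$.

Split the right-hand side of Eq. (7) into $P_i=\sigma q_i+\sum_{j<i}B_{ij}v_j$ and the remainder $S_i$. Then $P_1=\sigma$, $S_n=p/2$, and for $i<n$,

$$
P_{i+1}=\rho_i(P_i+v_i),\qquad S_i=\rho_i(S_{i+1}+v_{i+1}). \tag{8}
$$

The equations to be solved are $1/v_i=P_i+S_i$ and $1/p=(P_n+v_n)/4+5p/8$.

Write $v_i=1/(1+\xi_i)$ and $\nu_i=v_i+1/v_i-2=\xi_i^2/(1+\xi_i)$. The equations for the $v_i$ become

$$
\xi_i=P_i+S_i-1. \tag{9}
$$

They imply $P_i+v_i=2-S_i+\nu_i$ and $S_i+v_i=2-P_i+\nu_i$. Given Eq. (9), the relations (8) are therefore equivalent to

$$
P_{i+1}=\frac{2\rho_i}{1+\rho_i}+\frac{\rho_i(\nu_i-\rho_i\nu_{i+1})}{1-\rho_i^2},\qquad
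S_i=\frac{2\rho_i}{1+\rho_i}+\frac{\rho_i(\nu_{i+1}-\rho_i\nu_i)}{1-\rho_i^2}. \tag{10}
$$

The equation for $p$ becomes $1/p=(1+p)/2+\nu_n/4$. Its positive solution is smooth in $\nu_n$, with

$$
p=1-\nu_n/6+O(\nu_n^2). \tag{11}
$$

Substituting these expressions in Eq. (9) leaves $n$ equations for $\xi_1,\dots,\xi_n$.

For small $\delta>0$ put $\delta_i=\delta^{2^{i-1}}$, so that $\delta_{i+1}=\delta_i^2$. For $i<n$ choose $\rho_i$ by
$$\frac{2\rho_i}{1+\rho_i}=\frac12-\frac{16}{3}\,\delta_i^2 .$$
As $\delta\to0$ we have $\rho_i\to1/3$ and $\rho_i/(1-\rho_i^2)\to3/8$. Rescale by $\sigma=\frac12+\frac83\delta t$ and $\xi_i=\frac83\delta_i\zeta_i$. For bounded $\zeta$, Eqs. (10) and (11) give
$$S_i-\tfrac12=O(\delta_i^2),\qquad P_{i+1}-\tfrac12=\tfrac83\,\delta_{i+1}\big[\zeta_i^2-2+O(\delta)\big].$$
After division by $\frac83\delta_i$, Eq. (9) reads

$$
\zeta_1=t+O(\delta),\qquad \zeta_{i+1}=\zeta_i^2-2+O(\delta). \tag{12}
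$$

All scales are integer powers of $\delta$, so the error terms are smooth in $(\zeta,t,\delta)$, including at $\delta=0$. There the system is triangular, with an invertible Jacobian. For $t=2\cos\vartheta$ its solution is the Chebyshev sequence $\zeta_i=2\cos(2^{i-1}\vartheta)$.

Apply the implicit function theorem at the points $t_j=2\cos(j\pi/2^n)$, $j=0,\dots,2^n$. For small $\delta$ we obtain solutions with $\zeta_n^2-2=2(-1)^j+o(1)$. By Eq. (11), the signal
$$h=1-p-\tfrac{64}{27}\,\delta_n^2=\tfrac{32}{27}\,\delta_n^2\,\big[\zeta_n^2-2+o(1)\big]$$
has sign $(-1)^j$ at $t_j$. ∎

The second task takes five more strategies. Three are placed at a saddle-node bifurcation and detect the sign of the signal. A fourth is the resident, among whom the detector and the network are rare. The fifth removes the peaks that would otherwise lie near the other pure states, and supplies one permanent peak of its own.

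**Lemma 4.** *Let $h$ be a signal of size $n$, positive on $I_+$ and negative on $I_-$, where $I_\pm\subset(0,\infty)$ are compact. There is a real symmetric matrix $A$ of order $n+5$, with every diagonal entry larger than every off-diagonal entry, for which $V$ at $s=\sigma^2$ is bistable for all $\sigma\in I_+$ and monostable for all $\sigma\in I_-$.*

*Proof.* We choose a small $\gamma$, then a small $\varepsilon$, and then a large $L$. By compactness, the estimates and the persistence of strict peaks below are uniform in $\sigma\in I_\pm$.

*(i) The detector.* Let $\ell_\pm=\sigma+\sum_{i\ge1}\max(\pm h_i,0)\,v_i$, so that $h_0+\ell_+-\ell_-=h(\sigma)$ at $v=v(\sigma)$. Take $\gamma>0$ with $\gamma|h_0|<1/2$. Introduce positive variables $X,Y,Z$ and set

$$
W=W_0(v)+\ln(XYZ)+\frac{1-\gamma h_0}{6}X^2-\frac13\Big[2X(Y+Z)+YZ+\gamma X\ell_++\gamma(Y+Z)\ell_-\Big].
$$

We claim that, for small $\gamma$, *$W$ has a strict peak if $\sigma\in I_+$ and no critical point if $\sigma\in I_-$.*

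For fixed $X$, the function $W$ is, up to a constant, the potential of a network in $(v,Y,Z)$. Its unique critical point in these variables is a strict peak. This point satisfies
$$Y=Z,\qquad Y(2X+Y+\gamma\ell_-)=3,\qquad Y\le\sqrt3,\qquad v_i\le1/(\sigma q_i).$$
It depends smoothly on $(X,\gamma,\sigma)$, including at $\gamma=0$, where $v=v(\sigma)$ and $Y=\sqrt{X^2+3}-X$.

Let $U(X)$ be the value of $W$ at this point. Critical points of $W$ correspond to zeros of $U'$. By the Schur complement formula, they are strict peaks when $U''<0$. Differentiating, and then using the equation for $Y$, we obtain

$$
\begin{aligned}
\varphi(X):=3XU'(X)&=3-X\big[4Y-(1-\gamma h_0)X+\gamma\ell_+\big]\\
&=(X-Y)^2-\gamma\big[h_0X^2+X\ell_+-Y\ell_-\big].
\end{aligned} \tag{13}
$$

The first line confines all zeros of $\varphi$ to a fixed compact subinterval of $(0,\infty)$. As $\gamma\to0$, $\varphi$ converges there to $(2X-\sqrt{X^2+3})^2$, which vanishes only at $X=1$. At any zero we thus have $X,Y\to1$, and the bracket in the second line is $h(\sigma)+o(1)$. For $\sigma\in I_-$ this makes $\varphi$ positive, so there is no zero.

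Let $\sigma\in I_+$. At $\gamma=0$, the function $X-Y$ has a positive derivative, equal to $3/2$ at its zero $X=1$. For small $\gamma$ it therefore vanishes at some $X_\gamma$ near $1$, and $\varphi(X_\gamma)<0<\varphi(1/2)$. At a zero of $\varphi$ between $1/2$ and $X_\gamma$, Eq. (13) gives $X-Y=-\sqrt\gamma\,\big(\sqrt{h(\sigma)}+o(1)\big)$. Hence
$$\varphi'=2(X-Y)\big(\tfrac32+o(1)\big)+O(\gamma)<0 ,$$
which proves the claim.

Fix such a $\gamma$. With $y=(v,X,Y,Z)$ and $m=n+3$, we can write
$$W(y)=\sum_{i=1}^m\ln y_i-\tfrac12\,y\cdot My-\sigma\,q\cdot y .$$
Here $q$ has been extended by three entries $\gamma/3$. The symmetric matrix $M$ does not depend on $\sigma$. Its off-diagonal entries are nonnegative, and its only nonzero diagonal entry is $M_{XX}<0$.

*(ii) The game.* The strategies are $0,1,\dots,m$ and $*$. Fix $\lambda$ with $\lambda\sigma\ge3$ on $I_+\cup I_-$. For $1\le i,j\le m$ define the symmetric matrix

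$$
\begin{aligned}
&a_{00}=0,&&a_{0i}=-q_i/\varepsilon,&&a_{ij}=-M_{ij}/\varepsilon^2,\\
&a_{**}=L^2,&&a_{*0}=-\lambda L,&&a_{*i}=0 .
\end{aligned} \tag{14}
$$

Its diagonal entries are nonnegative and its other entries are nonpositive. At any peak, the second derivative along $e_i-e_j$ gives, for any two distinct strategies,

$$
\sigma^2(a_{ii}+a_{jj}-2a_{ij})\le x_i^{-2}+x_j^{-2}. \tag{15}
$$

Let $L\to\infty$ at fixed $\varepsilon$. Apply Eq. (15) to $*$ and the most frequent other strategy. It shows that every peak is of one of two kinds: either $x_i\le2/(\sigma L)$ for all $i\ne*$, or $x_*\le2/(\sigma L)$.

For a peak of the first kind, $x\cdot Ax=L^2(1+o(1))$ and $(Ax)_i=O(L)$ for $i\ne*$. By Eq. (3), it lies in the convex set where $x_i\le2/(sL^2)$ for all $i\neq *$. On this set the Hessian is negative definite, because the logarithms contribute at most $-cL^4$ in each unit direction and the payoffs contribute $O(L^2)$. So there is at most one such peak, and it is strict.

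This peak exists. At the point with $x_i=L^{-2}$ for all $i\ne*$ we have $V=sL^2/2-O(\ln L)$. On $x_*\le2/(\sigma L)$, in contrast, $V$ is bounded above uniformly in $L$. The global maximum is therefore of the first kind.

For the second kind, put $w=\sigma Lx_*$ and $z_i=x_i/(1-x_*)$ for $0\le i\le m$. At such a peak, $x\cdot Ax$ and $(Ax)_i$ for $i\ne*$ are bounded, and $(Ax)_*=O(L)$. By Eq. (3), all $z_i$ and $w$ are bounded away from zero, and $w\le2$. On compact sets, $V+\ln(\sigma L)$ converges in $C^2$ to

$$
\widehat V(z,w)=\frac{\sigma^2}{2}\sum_{i,j=0}^ma_{ij}z_iz_j+\sum_{i=0}^m\ln z_i+\frac{w^2}{2}-\lambda\sigma z_0w+\ln w .
$$

For large $L$, the potential $V$ is thus bistable if $\widehat V$ has a strict peak, and monostable if $\widehat V$ has no peak.

*(iii) The remaining peaks.* Put $y_i=\sigma z_i/\varepsilon$ for $1\le i\le m$, so that $z_0=1-(\varepsilon/\sigma)\sum_iy_i$. Up to an additive constant,

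$$
\widehat V=\sum_{i=1}^m\ln y_i-\tfrac12\,y\cdot My-\sigma z_0\,q\cdot y+\ln z_0+\frac{w^2}{2}-\lambda\sigma z_0w+\ln w. \tag{16}
$$

As $\varepsilon\to0$ this converges in $C^2$ on compact sets to $W(y)+w^2/2-\lambda\sigma w+\ln w$. The function of $w$ has a strict peak at the smaller root of $w+1/w=\lambda\sigma$. By (i), $\widehat V$ has a strict peak for $\sigma\in I_+$ and small $\varepsilon$.

Conversely, consider any peak of $\widehat V$. The first and second derivatives in $w$ give $w+1/w=\lambda\sigma z_0$ and $w\le1$. In particular $z_0\ge2/(\lambda\sigma)$. The second derivative along $e_i-e_0$ gives
$$\sigma^2\big(2q_i/\varepsilon-M_{ii}/\varepsilon^2\big)\le z_i^{-2}+z_0^{-2}.$$
Hence $z_i=O(\sqrt\varepsilon)$ for all $i\ge1$, and $y_X=O(1)$ because $M_{XX}<0$. Since $\varepsilon\,q\cdot y=O(\sqrt\varepsilon)$, differentiation of Eq. (16) in $y_i$ yields

$$
1/y_i=(My)_i+\sigma z_0q_i+O(\sqrt\varepsilon). \tag{17}
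$$

For $i\ne X$ we have $(My)_i\ge0$, so these $y_i$ are bounded too. It follows that $z_0\to1$ and, by Eq. (17) again, that all $y_i$ are bounded away from zero.

Any sequence of peaks with $\varepsilon\to0$ and $\sigma\in I_-$ would therefore have a subsequence along which $y$ converges to a critical point of $W$, at some $\sigma\in I_-$. This contradicts (i). So $\widehat V$ has no peak for $\sigma\in I_-$ and small $\varepsilon$.

Fix such an $\varepsilon$, and then $L$ as in (ii). Finally, add a small positive multiple of the identity to $A$. Every diagonal entry now exceeds every off-diagonal entry, and by openness the behaviour on $I_\pm$ is unchanged. ∎

*Proof of Theorem 1(a).* Take $n=k-7$ in Lemma 3 and apply Lemma 4. We obtain a matrix of order $k$ that is alternately bistable and monostable at $2^{k-7}+1$ increasing values $s_j$. By openness and Lemma 2, we may perturb the matrix and then the $s_j$ so that all critical points at these values are nondegenerate. All these properties persist on a neighbourhood of the matrix.

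Add a constant to the payoffs and rescale them into $(0,1)$, rescaling the $s_j$ inversely. For all sufficiently small $\mu$, the intensities $\beta_j=s_j\mu/[k(1-\mu)]$ lie in $(0,1]$. By Lemma 1, mixing is alternately slow and fast at these intensities. ∎

*Proof of Theorem 2.* Let $I_+=\sqrt{\mathcal S}$, $I_-=\sqrt{\mathcal F}$ and $I=I_+\cup I_-$. The network of size two with $B_{12}=\alpha>0$ and $q=(1,1)$ has
$$v_1(\sigma)=\frac{2}{\sigma+\sqrt{\sigma^2+4\alpha}}=\sum_{j\ge0}\frac{1}{j+1}\binom{2j}{j}\frac{(-\alpha)^j}{\sigma^{2j+1}},$$
where the series converges uniformly on $I$ for small $\alpha$. A signed measure on $I$ that annihilates all these functions annihilates every $\sigma^{-2j-1}$, and so vanishes by the Weierstrass theorem. Their linear span is therefore dense in $C(I)$.

A direct sum of networks is a network, so every element of this span is a signal. In particular, some signal is positive on $I_+$ and negative on $I_-$. Let $A$ be the matrix from Lemma 4, perturbed so that Lemma 2 applies, and let $k$ be its order. For small $\mu$, the payoffs
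$$\frac{\mu}{k(1-\mu)}\Big(a_{ij}-\min_{l,l'}a_{ll'}\Big)$$
lie in $[0,1]$ and define a coordination game. Up to a constant, its potential at intensity $\beta$ is that of $A$ at $s=\beta$. Lemma 1 completes the proof. ∎

These results have limitations. They concern $N\to\infty$ at a fixed mutation rate, and do not cover mutation rates of order $1/N$. The constructions use widely separated payoff scales, and the intervals of fast and slow mixing in Theorem 1 may be very narrow. We have not estimated $\mu_0$ or the population size at which the reversals become visible. The upper bound applies to generic partnership games only, and a factor of order $k$ remains between the two bounds.

In summary, slow mixing persists under stronger selection in every two-strategy game, but already fails to do so in a coordination game with three strategies. Among generic partnership games, the largest number of reversals is $2^{k+O(\log k)}$, and coordination games with small mutation rates attain this growth. Knowing that every convention is a strict equilibrium therefore does not tell us whether stronger selection will speed up or slow down the approach to stationarity.

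---

[1] A. J. Black, A. Traulsen and T. Galla, *Mixing times in evolutionary game dynamics*, Phys. Rev. Lett. **109**, 028101 (2012); arXiv:1204.0608.

[2] D. A. Levin, Y. Peres and E. L. Wilmer, *Markov Chains and Mixing Times* (American Mathematical Society, 2009).

[3] I. Panageas, P. Srivastava and N. K. Vishnoi, *Evolutionary dynamics in finite populations mix rapidly*, SODA 2016; I. Panageas and N. K. Vishnoi, *Mixing time of Markov chains, dynamical systems and evolution*, ICALP 2016, article 63.

[4] A. D. Barbour, G. Brightwell and M. Luczak, *Convergence to equilibrium for density dependent Markov jump processes*, arXiv:2505.12926.

[5] L. DeVille and M. Galiardi, *Finite-size effects and switching times for Moran dynamics with mutation*, arXiv:1512.06886.

[6] H. Arnoldt, M. Timme and S. Grosskinsky, *Frequency-dependent fitness induces multistability in coevolutionary dynamics*, J. R. Soc. Interface **9**, 3387 (2012).

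[7] B. Wu, J. García, C. Hauert and A. Traulsen, *Extrapolating weak selection in evolutionary games*, PLoS Comput. Biol. **9**, e1003381 (2013).

[8] A. Bovier, F. den Hollander and S. Marello, *Metastability for Glauber dynamics on the complete graph with coupling disorder*, arXiv:2107.04543.

[9] J. Hofbauer, *The selection mutation equation*, J. Math. Biol. **23**, 41 (1985).

[10] Y. Kifer, *The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point*, Israel J. Math. **40**, 74 (1981).

[11] A. Kelley, *The stable, center-stable, center, center-unstable, unstable manifolds*, J. Differential Equations **3**, 546 (1967).

[12] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2**, 140 (2018).
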